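# A Short Proof of the Gordy–Juneja Bias Expansion for Nested Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a portfolio is repriced by averaging $N$ inner step trials, the simulated probability of a large loss is biased. Gordy and Juneja showed that the bias is $\theta_u/N+O(N^{-3/2})$ if the joint density of the loss and the scaled pricing error is twice differentiable in the loss and obeys certain integrable bounds. We give a simpler proof. The bias is exactly minus the strike derivative of the bias in a call payoff, and the latter is a weighted average of the joint density. The expansion follows from this formula and the mean value theorem. The proof uses only part of the original assumption, and it gives an explicit error bound for every $N$ and every threshold. Under the full assumption, the same formula yields expansions for the population Value-at-Risk and Expected Shortfall of the simulated loss. For these, the loss density must be positive at the quantile and, for Expected Shortfall, the upper tail must be integrable.

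*JEL Codes:* G32, C15

*Key words:* nested simulation, loss distribution, bias expansion, value-at-risk, expected shortfall

---

A risk manager who prices by Monte Carlo never observes the loss in a scenario. What is observed is the loss plus a pricing error. Although the error has mean zero, it carries some scenarios across any given threshold, and the crossings in the two directions need not balance. Estimated exceedance probabilities are therefore biased, and the size of the bias determines how much effort should go into repricing.

The standard result on this question is Proposition 1 of Gordy and Juneja (2008, 2010). Under a smoothness assumption on the joint density of loss and pricing error, $N$ inner step trials leave a bias of $\theta_u/N+O(N^{-3/2})$, with $\theta_u$ explicit. Their proof expands the density about the threshold and treats three terms in turn. The first is removed by conditioning on the loss being exactly at the threshold, the second is identified by exchanging a derivative with an integral, and the third is bounded. Two further expansions are needed for Expected Shortfall.

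In this paper, we obtain the same theorem without expanding the density. The idea is to begin with the bias in a call option written on the loss. This bias has an exact integral formula, and the function that determines $\theta_u$ is the same integral with one shift deleted. Subtracting the two proves the theorem. No term of order $N^{-1/2}$ arises, and no derivative is taken under an integral sign. The original proof is itself short, so for this theorem alone the saving is more in ingredients than in lines. The saving is larger for Expected Shortfall, which needs no new expansion.

The asymptotic formulae are not ours. Lee (1998) derived them for probabilities and quantiles under different conditions. They are closely tied to the sensitivity analysis of Gouriéroux et al. (2000) and to granularity adjustment (Martin and Wilde, 2002; Gordy, 2004; Martin and Tasche, 2007). Giorgi et al. (2018) reach higher orders, under other smoothness conditions, by means of test functions, cumulants and integration by parts. Among the proofs known to us, that of Gordy and Juneja is the simplest, and it is our benchmark.

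Our tools are also classical. The recovery of tail probabilities from call prices is familiar from Breeden and Litzenberger (1978), and the gap between two call price curves is the integral in the criterion of Rothschild and Stiglitz (1970). Our pointwise identity is the one-step form of Tanaka's formula, and its integrated form is akin to the probabilistic Taylor formula of Massey and Whitt (1993). In nested simulation, Zhang et al. (2022) split the bias of a call payoff into a zero-mean linear term and a remainder, and then bound the remainder. Our contribution is to keep this remainder exact and vary the strike, so that the indicator payoff needs no analysis of its own. We have not found this route to the theorem in earlier work.

Section 1 fixes the model. Section 2 states the exact formula and the expansion, and draws the consequences for budget allocation, Value-at-Risk and Expected Shortfall. Section 3 gives a Gaussian illustration. The complete proof of the main theorem occupies Appendices A.1 and A.2. References to numbered results of Gordy and Juneja follow the 2008 version.

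## 1 Model framework

Let $\xi$ be the scenario drawn in the outer step, and let $Y=Y(\xi)$ be the true portfolio loss. The $i$th inner step trial returns $Y+Z_i$. As in Gordy and Juneja (2008, §2.1), the pricing errors $Z_i$ are integrable, and conditional on $\xi$ they are i.i.d. with mean zero and variance $\sigma_\xi^2$. Nothing else about the portfolio will matter.

With $N$ inner step trials, we write

$$\bar Z^N=\frac1N\sum_{i=1}^N Z_i,\qquad \tilde Z_N=\sqrt N\,\bar Z^N,\qquad \tilde Y=Y+\bar Z^N .$$

We use two properties of the errors:

$$\mathrm E[\bar Z^N\mid\xi]=0,\qquad \mathrm E[\tilde Z_N^2\mid\xi]=\sigma_\xi^2. \tag{1}$$

## 2 Simulation framework

The outer step produces $L$ independent copies of $\tilde Y$. Each costs $N\gamma_1+\gamma_0$, where $\gamma_1>0$ and $\gamma_0\ge0$, and the total budget is $\Gamma$.

### 2.1 Estimating the probability of large losses

Let $\alpha(u)=P(Y>u)$ and $\alpha_N(u)=P(\tilde Y>u)$. The estimator of $\alpha(u)$ is the fraction of the $L$ copies that exceed $u$, so its bias is $\alpha_N(u)-\alpha(u)$. Gordy and Juneja work under the following condition.

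**Assumption 1** *For each $N$, the pair $(Y,\tilde Z_N)$ has a density $g_N(y,z)$ that is twice differentiable in $y$. For $i=0,1,2$ there are functions $p_{i,N}$ with*

$$\left|\frac{\partial^i}{\partial y^i}g_N(y,z)\right|\le p_{i,N}(z)\quad\text{for all }y,z,$$

*and $\sup_N\int|z|^rp_{i,N}(z)\,dz<\infty$ for $0\le r\le4$.*

We set $M_i=\sup_N\int|z|^3p_{i,N}(z)\,dz$. Let $f$ be the density of $Y$, and define

$$\Theta(u)=\tfrac12 f(u)\,\mathrm E[\sigma_\xi^2\mid Y=u].$$

By (1), $\mathrm E[\sigma_\xi^2\mid Y]=\mathrm E[\tilde Z_N^2\mid Y]$. Hence, for each $N$,

$$\Theta(u)=\frac12\int_{\mathbb R}z^2g_N(u,z)\,dz\quad\text{for almost every }u. \tag{2}$$

When $f$ or $\Theta$ has a continuous version, the symbol refers to that version. Our proof needs only the following part of Assumption 1.

**Assumption 2** *For each $N$, the pair $(Y,\tilde Z_N)$ has a density $g_N$ that is twice differentiable in $y$, with $|\partial_y^2g_N(y,z)|\le p_{2,N}(z)$ for all $y,z$. Moreover, $M_2<\infty$ and $\Theta$ is finite almost everywhere.*

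Assumption 1 implies Assumption 2, because (2) gives $2\Theta\le\int z^2p_{0,1}(z)\,dz$ almost everywhere.

We now introduce the scaled bias of a call option with strike $u$:

$$\Theta_N(u)=N\,\mathrm E\big[(\tilde Y-u)^+-(Y-u)^+\big].$$

The expectation exists because the difference inside it is at most $|\bar Z^N|$ in absolute value. The next lemma, proved in Appendix A.1, requires no smoothness.

**Lemma 1** *If $(Y,\tilde Z_N)$ has a density $g_N$, then $\Theta_N$ is continuously differentiable, and for every $u$,*

$$\alpha_N(u)-\alpha(u)=-\Theta_N'(u)/N, \tag{3}$$

$$\Theta_N(u)=\int_{\mathbb R}\int_0^1(1-s)\,z^2\,g_N\!\left(u-\frac{sz}{\sqrt N},\,z\right)ds\,dz. \tag{4}$$

Deleting the shift $sz/\sqrt N$ turns (4) into (2). Bounding the effect of this shift gives the main theorem.

**Proposition 1** *Under Assumption 2, and in particular under Assumption 1, $\Theta$ has a continuously differentiable version. With $\theta_u=-\Theta'(u)$, for every $N\ge1$ and every $u$,*

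$$\left|\alpha_N(u)-\alpha(u)-\frac{\theta_u}{N}\right|\le\frac{M_2}{6N^{3/2}}.$$

See Appendix A.2 for the proof. This is Proposition 1 of Gordy and Juneja, with an explicit constant in the remainder.

For the budget allocation, we fix $u$ and drop it from $\alpha$ and $\alpha_N$. The mean square error of the estimator is

$$\mathrm{MSE}(N,L)=\frac{\alpha_N(1-\alpha_N)}{L}+(\alpha_N-\alpha)^2 .$$

We write $\sim$ when the ratio of the two sides tends to one.

**Proposition 2** *Let Assumption 2 hold, with $0<\alpha<1$ and $\theta_u\ne0$. Let $(N^*,L^*)$ minimize the mean square error over positive integers satisfying $L(N\gamma_1+\gamma_0)\le\Gamma$ and $\alpha_N\ne\alpha$. As $\Gamma\to\infty$,*

$$N^*\sim\left(\frac{2\theta_u^2\,\Gamma}{\alpha(1-\alpha)\gamma_1}\right)^{1/3},\qquad L^*\sim\left(\frac{\alpha(1-\alpha)\,\Gamma^2}{2\gamma_1^2\theta_u^2}\right)^{1/3},$$

$$\mathrm{MSE}(N^*,L^*)\sim3\left(\frac{|\theta_u|\,\alpha(1-\alpha)\gamma_1}{2\Gamma}\right)^{2/3}.$$

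These are the allocation formulae of Gordy and Juneja, and Appendix A.3 derives them. The condition $\alpha_N\neq\alpha$ is not stated in their paper but is needed: an $N$ at which the bias happened to vanish would give mean square error $O(1/\Gamma)$. By Proposition 1, the condition holds automatically for all $N>(M_2/(6\theta_u))^2$.

### 2.2 Estimating Value-at-Risk

For $a\in(0,1)$, let $y_a=\inf\{y:\alpha(y)\le a\}$ be the Value-at-Risk of $Y$, and let $\tilde y_a$ be that of $\tilde Y$. Because Proposition 1 is uniform in the threshold, it can be applied at the moving point $\tilde y_a$. In Appendix A.4 this leads to:

**Proposition 3** *Under Assumption 1, if $f(y_a)>0$, then*

$$\tilde y_a-y_a=-\frac{\Theta'(y_a)}{Nf(y_a)}+O(N^{-3/2}).$$

This statement concerns the population quantile. We do not treat the moments of the sample quantile at finite $L$, which are the subject of Proposition 2 of Gordy and Juneja.

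### 2.3 Estimating Expected Shortfall

Let $\Upsilon(u)=\mathrm E[Y\cdot1[Y>u]]$ and $\Upsilon_N(u)=\mathrm E[\tilde Y\cdot1[\tilde Y>u]]$. The two Expected Shortfalls are $\mathrm{ES}_a[Y]=\Upsilon(y_a)/a$ and $\mathrm{ES}_a[\tilde Y]=\Upsilon_N(\tilde y_a)/a$.

**Proposition 4** *Let Assumption 1 hold and let $\mathrm E[Y^+]<\infty$. For every $N$ and $u$,*

$$\left|\Upsilon_N(u)-\Upsilon(u)-\frac{\Theta(u)-u\Theta'(u)}{N}\right|\le\frac{M_1+|u|M_2}{6N^{3/2}}. \tag{5}$$

*If also $f(y_a)>0$, then*

$$\mathrm{ES}_a[\tilde Y]-\mathrm{ES}_a[Y]=\frac{\Theta(y_a)}{aN}+O(N^{-3/2}). \tag{6}$$

The proof is in Appendix A.5. Inequality (5) contains Proposition 3 of Gordy and Juneja. Equation (6) corresponds to their equation (13), where the factor $1/a$ from their equation (10) is omitted.

For (6) we use the minimization formula of Rockafellar and Uryasev (2002), which Giles and Haji-Ali (2019) and Liang et al. (2026) also apply to nested simulation.

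## 3 Numerical example

In the Gaussian example of Gordy and Juneja (2008, §3), $Y\sim\mathcal N(0,\tau^2)$, and the errors are $\mathcal N(0,\sigma^2)$ and independent of $Y$. Then $\Theta=\sigma^2f/2$ and $\theta_u=\sigma^2uf(u)/(2\tau^2)$. We may take

$$M_2=\sup_y|f''(y)|\cdot\mathrm E|Z_1|^3=\frac{2\sigma^3}{\pi\tau^3}.$$

Their baseline has $\tau^2=1.09$, $\sigma=1$ and $u=y_{0.01}$. At $N=32$, the approximation $\theta_u/N$ is 8.89 basis points, against their exact bias of 9.04 basis points. Proposition 1 guarantees an error below 5.2 basis points at every threshold. The guarantee is conservative here, since it takes no account of the symmetry of the errors or the location of $u$.

## 4 Conclusion

The first-order formulae for the bias in exceedance probabilities and truncated means become exact when $\Theta$ is replaced by $\Theta_N$, the scaled bias of a call option. The two functions are integrals of the same density and differ only by a shift of order $N^{-1/2}$ in its argument. The smoothness assumption serves to control that shift.

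## A Proofs

Appendices A.1 and A.2 prove the main theorem. The remaining subsections prove its consequences.

### A.1 Proof of Lemma 1

Since $(x-u)^+-(x-v)^+=\int_u^v1[x>w]\,dw$, Fubini's theorem gives

$$\Theta_N(u)-\Theta_N(v)=N\int_u^v\big(\alpha_N(w)-\alpha(w)\big)\,dw.$$

The integrand is continuous because $Y$ and $\tilde Y$ have densities. This proves (3).

For (4), consider

$$T(y,h)=(y+h-u)^+-(y-u)^+-h\cdot1[y>u].$$

It equals $|y+h-u|$ when exactly one of $y$ and $y+h$ exceeds $u$, and it is zero otherwise. By (1), $\mathrm E[\bar Z^N\cdot 1[Y>u]]=0$. Therefore

$$\Theta_N(u)=N\,\mathrm E[T(Y,\bar Z^N)]=N\int_{\mathbb R}\int_{\mathbb R}T\big(y,z/\sqrt N\big)\,g_N(y,z)\,dy\,dz.$$

For $h=z/\sqrt N\neq0$, substitute $y=u-sh$. Then $T=(1-s)|h|$ for $0<s<1$, and $T=0$ for $s\notin[0,1]$. The Jacobian is $|h|$ and $Nh^2=z^2$, so we obtain (4). ∎

### A.2 Proof of Proposition 1

Subtract (2) from (4), using $\int_0^1(1-s)\,ds=1/2$. For almost every $u$,

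$$\Theta_N(u)-\Theta(u)=\int_{\mathbb R}\int_0^1(1-s)\,z^2\left[g_N\!\left(u-\frac{sz}{\sqrt N},z\right)-g_N(u,z)\right]ds\,dz. \tag{7}$$

By the mean value theorem, the $u$-derivative of the bracket is at most $s|z|\,p_{2,N}(z)/\sqrt N$ in absolute value, so the bracket is Lipschitz in $u$ with this constant. Since $\int_0^1s(1-s)\,ds=1/6$, the function $\Theta_N-\Theta$ is Lipschitz on a set of full measure, with constant

$$c_N=\frac{M_2}{6\sqrt N}.$$

It extends to $\mathbb R$ with the same constant. As $\Theta_N$ is continuous, this gives the continuous version of $\Theta$, which is unique and so does not depend on $N$.

Every difference quotient of $\Theta$ thus lies within $c_N$ of the corresponding quotient of $\Theta_N$. At any $u$, the upper and lower limits of the quotients of $\Theta$ therefore lie within $c_N$ of $\Theta_N'(u)$. They coincide because $c_N\to0$. Hence $\Theta'(u)$ exists and

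$$|\Theta_N'(u)-\Theta'(u)|\le c_N. \tag{8}$$

In particular, $\Theta'$ is a uniform limit of continuous functions and is continuous. Dividing (8) by $N$ and using (3) completes the proof. ∎

### A.3 Proof of Proposition 2

Let $n=\big(2\theta_u^2\Gamma/(\alpha(1-\alpha)\gamma_1)\big)^{1/3}$. Suppose that, as $\Gamma\to\infty$, both $N$ and $L=\lfloor\Gamma/(N\gamma_1+\gamma_0)\rfloor$ tend to infinity. Then $L\sim\Gamma/(N\gamma_1)$, and Proposition 1 gives

$$\mathrm{MSE}(N,L)\sim\frac{\alpha(1-\alpha)\gamma_1N}{\Gamma}+\frac{\theta_u^2}{N^2}=\frac{\theta_u^2}{n^2}\left(2x+\frac1{x^2}\right),\qquad x=\frac Nn. \tag{9}$$

The choice $N=\lceil n\rceil$ is admissible for large $\Gamma$ and has mean square error $\sim3\theta_u^2/n^2$. So the optimal mean square error tends to zero.

Each admissible $N$ has nonzero bias, which forces $N^*\to\infty$. Then $\alpha_{N^*}(1-\alpha_{N^*})\to\alpha(1-\alpha)>0$. It follows that $L^*\to\infty$, and that for large $\Gamma$ it is the largest value the budget permits. Thus (9) applies at the optimum, where we must have $\limsup\,(2x+x^{-2})\le3$. Since

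$$2x+x^{-2}-3=(x-1)^2(2x+1)/x^2,$$

this forces $x\to1$. Hence $N^*\sim n$, $L^*\sim\Gamma/(n\gamma_1)$ and $\mathrm{MSE}(N^*,L^*)\sim3\theta_u^2/n^2$, which are the stated formulae. ∎

### A.4 Proof of Proposition 3

Under Assumption 1, $f(u)=\int g_1(u,z)\,dz$ is Lipschitz. By (2) and dominated convergence, $\Theta'(u)=\frac12\int z^2\,\partial_yg_1(u,z)\,dz$, which is bounded and Lipschitz.

Since $\alpha(y_a)=a=\alpha_N(\tilde y_a)$, Proposition 1 at $u=\tilde y_a$ gives

$$\alpha(\tilde y_a)-\alpha(y_a)=\frac{\Theta'(\tilde y_a)}{N}+O(N^{-3/2}). \tag{10}$$

The right side is $O(1/N)$. As $\alpha$ is monotone and $\alpha'(y_a)=-f(y_a)<0$, we get $\tilde y_a-y_a=O(1/N)$. The left side of (10) is then $-f(y_a)(\tilde y_a-y_a)+O(N^{-2})$, while $\Theta'(\tilde y_a)=\Theta'(y_a)+O(1/N)$. Solving for $\tilde y_a-y_a$ gives the result. ∎

### A.5 Proof of Proposition 4

The bracket in (7) is at most $s|z|\,p_{1,N}(z)/\sqrt N$ in absolute value. Hence

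$$|\Theta_N(u)-\Theta(u)|\le\frac{M_1}{6\sqrt N} \tag{11}$$

for almost every $u$, and by continuity for every $u$. From $x\cdot1[x>u]=(x-u)^++u\cdot1[x>u]$ and (3), we have the exact identity

$$\Upsilon_N(u)-\Upsilon(u)=\frac{\Theta_N(u)-u\Theta_N'(u)}{N}.$$

Now (5) follows from (8) and (11).

For (6), let $H(u)=u+\mathrm E[(Y-u)^+]/a$. Its derivative $1-\alpha(u)/a$ is nondecreasing and vanishes at $y_a$. So $H$ is minimized at $y_a$, where it equals $\mathrm{ES}_a[Y]$. The corresponding function for $\tilde Y$ is $H+\Theta_N/(aN)$, which is minimized at $\tilde y_a$ with value $\mathrm{ES}_a[\tilde Y]$. Evaluating each function at the other's minimizer gives

$$\Theta_N(\tilde y_a)\le aN\big(\mathrm{ES}_a[\tilde Y]-\mathrm{ES}_a[Y]\big)\le\Theta_N(y_a).$$

By (11), Proposition 3 and the boundedness of $\Theta'$, both ends equal $\Theta(y_a)+O(N^{-1/2})$. ∎
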